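\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}

\title{Classification of finite-dimensional estimation algebras for Lipschitz filtering problems with correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
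\maketitle

\begin{abstract}
When the state and observation noises are correlated, the observation enters the Duncan-Mortensen-Zakai (DMZ) equation through first-order differential operators, and the classical structure theory of estimation algebras no longer applies. This paper solves Brockett's classification problem for smooth correlated-noise models in which the independent state noise has a constant nondegenerate covariance, and the correlation $\rho$, the sensor $h$ and the reference drift $f-\rho h$ are globally Lipschitz. No condition on dimension or rank is imposed. We prove that the estimation algebra is finite-dimensional if and only if, after a gauge transformation, the model is a linear-quadratic one plus a nonlinear first-order term that commutes with the ideal generated by the observation operators. Every element then has order at most two, and the dimension is at most $(d+1)(2d+1)$ in state dimension $d$. This bound is sharp, and every semisimple Lie algebra occurs as a Levi factor in some dimension. If $\rho$ is bounded, the algebra is solvable and has dimension at most $2d+2$. In every finite-dimensional case we reduce the DMZ equation, for an arbitrary prior, to one deterministic equation that does not involve the observations, together with finitely many recursive statistics.
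\end{abstract}

\section{Introduction}

The nonlinear filtering (NLF) problem asks for the conditional law of a diffusion $x_t$ given a noisy observation path. Up to normalization, this law solves the Duncan-Mortensen-Zakai (DMZ) equation. Real-time methods such as the Yau-Yau algorithm \cite{YY} move as much of its solution as possible to an offline stage. In the best case only finitely many statistics remain to be updated online, as in the Kalman-Bucy and Bene\v{s} filters \cite{Benes}. Brockett and Clark \cite{BC} and Mitter \cite{Mitter} proposed to find such models through the \emph{estimation algebra}, the Lie algebra generated by the operators of the DMZ equation, and Brockett \cite{Brockett} asked for a classification of the finite-dimensional ones.

For independent noises much is known. Ocone \cite{Ocone} showed that the functions in such an algebra are polynomials of degree at most two. Wong \cite{Wong} proved solvability and linearity of the sensor for analytic drifts with bounded derivatives. Yau and his collaborators classified the algebras of maximal rank \cite{Yau} and those of state dimension two \cite{WY} without growth conditions. See \cite{NM} for recent work on non-maximal rank.

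Correlated noise is less well understood. Lototsky \cite{Lototsky} approximates the DMZ equation by a Wiener chaos expansion. Meng, Yau and Zhang \cite{MYZ} discretize it directly in tensor train format, because the exponential transformation to a deterministic equation is not available. This raises the question of which correlated models admit an exact reduction of another kind. Conditionally Gaussian models \cite{LS} give examples. The closest general work is that of Cohen de Lara \cite{CdL1,CdL2}, who related finite-dimensional realizations to estimation algebras consisting of operators of order at most two, and constructed filters with correlated noise from invariance groups. We know of no classification that allows a state-dependent correlation.

The difficulty is that the observation operators now have order one. Their brackets with the elliptic operator have order two, and further brackets can raise the order again. The algebra may contain no nonconstant function, so arguments that start from the sensor have no starting point. Moreover, the model may contain arbitrary nonlinear functions that the observation operators do not detect.

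We assume throughout that the coefficients are smooth, that the independent state noise has a constant nondegenerate covariance, and that $\rho$, $h$ and $f-\rho h$ are Lipschitz. Under these assumptions our contributions are as follows.

\begin{itemize}
\item We give a necessary and sufficient normal form for finite dimensionality of the estimation algebra, in every dimension and rank (Theorem \ref{thm:main}).
\item We obtain the sharp dimension bound $(d+1)(2d+1)$, and the bound $2d+2$ for bounded $\rho$ (Corollary \ref{cor:main}). Examples show that, with unbounded $\rho$, the algebra can be non-solvable and can contain quadratic functions.
\item We show that a finite-dimensional estimation algebra always reduces the DMZ equation to an observation-independent equation and finitely many statistics (Theorem \ref{thm:reduction}).
\end{itemize}

The proof works in the gauge in which the drift is divergence free. There the lower-order coefficients of every element of the algebra are, up to polynomials, Fourier multipliers applied to the drift and the potential. This bounds the order by two. We then show that the ideal generated by the observation operators can only move the nonlinear variables rigidly.

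Section \ref{sec:prelim} fixes notation, and Section \ref{sec:main} states the classification. It is proved in Sections \ref{sec:order} and \ref{sec:structure}. Section \ref{sec:reduction} reduces the DMZ equation, and Section \ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{DMZ equation and estimation algebra}

Consider the model
\begin{equation}\label{eq:model}
dx_t=f(x_t)dt+G(x_t)dv_t+\rho(x_t)dw_t,\qquad dy_t=h(x_t)dt+dw_t,
\end{equation}
where $x_t\in\R^d$, $y_t\in\R^m$, and $v,w$ are independent standard Brownian motions. Let $\rho_k$ be the $k$th column of $\rho$, and let $\mathcal L$ be the generator of $x_t$. In weak Stratonovich form, the DMZ equation for the unnormalized conditional law $\sigma_t$ reads
\[
d\sigma_t(\varphi)=\sigma_t(M_0\varphi)\,dt+\sum_{k=1}^m\sigma_t(M_k\varphi)\circ dy^k_t,
\]
with
\[
M_k=\rho_k\cdot\nabla+h_k\quad(1\le k\le m),\qquad M_0=\mathcal L-\tfrac12\sum_{k=1}^mM_k^2 .
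\]
The \emph{estimation algebra} $E$ is the real Lie algebra generated by $M_0,\dots,M_m$. The map $A\mapsto-A^*$ identifies it with the usual algebra acting on densities. We write $\fn$ for the ideal generated by $M_1,\dots,M_m$, so that $E=\R M_0+\fn$. A \emph{gauge transformation} is a map $A\mapsto e^{-\psi}Ae^{\psi}$ with $\psi$ smooth.

\subsection{Operator notation}

For a constant symmetric matrix $S$, put $\Delta_S=\sum S_{ij}\partial_i\partial_j$. We write $A=(S,\beta,\gamma)$ for the operator $\frac12\Delta_S+\beta\cdot\nabla+\gamma$. The bracket of $(S,\beta,\gamma)$ with $(S',\beta',\gamma')$ has order at most two, and its coefficients are
\begin{align}
S''_{ij}&=(S\nabla)_i\beta'_j+(S\nabla)_j\beta'_i-(S'\nabla)_i\beta_j-(S'\nabla)_j\beta_i,\label{eq:br2}\\
\beta''&=(\beta\cdot\nabla)\beta'-(\beta'\cdot\nabla)\beta+S\nabla\gamma'-S'\nabla\gamma+\tfrac12\Delta_S\beta'-\tfrac12\Delta_{S'}\beta,\label{eq:br1}\\
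\gamma''&=\beta\cdot\nabla\gamma'-\beta'\cdot\nabla\gamma+\tfrac12\Delta_S\gamma'-\tfrac12\Delta_{S'}\gamma.\label{eq:br0}
\end{align}
In general $S''$ depends on $x$.

Given an orthogonal decomposition $\R^d=U\oplus Z$, write $x=(u,z)$ and $\beta=(\beta^U,\beta^Z)$. Either summand may be zero. We use three spaces of operators.
\begin{itemize}
\item $\cQ(U)$ consists of the polynomials of degree at most two in $(u,\nabla_u)$. These are the operators on $U$ with $S$ constant, $\beta$ affine and $\gamma$ of degree at most two. It is a Lie algebra, and $\cQ:=\cQ(\R^d)$ has dimension $(d+1)(2d+1)$.
\item $\cE(Z)$ is the Lie algebra of the operators $(Bz+a)\cdot\nabla_z+l(z)$ with $B$ skew-symmetric and $l$ affine.
\item $\cN$ consists of the operators $n(z)\cdot\nabla+u\cdot q(z)+p(z)$, where $n,q,p$ are smooth with values in $\R^d$, $U$ and $\R$.
\end{itemize}

\subsection{Growth classes and spectra}

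Let $B_R$ be the ball of radius $R$ about the origin. A smooth function $g$ belongs to $\cG^s$ if
\[
\Big(R^{-d}\int_{B_R}|g|^r\Big)^{1/r}=O(R^{s+\varepsilon})\qquad\text{for all }1\le r<\infty,\ \varepsilon>0,
\]
as $R\to\infty$. It belongs to $\cW^s$ if $\int g(Rx)\chi(x)\,dx=O(R^{s+\varepsilon})$ for all $\chi\in C_c^\infty$ and $\varepsilon>0$. The class $\cG^s$ is translation invariant, and
\[
\cG^s\cG^{s'}\subset\cG^{s+s'},\qquad \cG^s\subset\cW^s,\qquad \partial_i\cW^s\subset\cW^{s-1}.
\]
A polynomial in $\cW^s$ has degree at most $s$. The next lemma is proved in Appendix \ref{app:growth}.

\begin{lemma}\label{lem:growth}
Let $s\in\{0,1,2\}$.
\begin{enumerate}
\item[(a)] If $g\in\cW^s$ and $\Delta g=\sum\partial_i\partial_jg_{ij}+\mathrm{const}$ with $g_{ij}\in\cG^s$, then $g\in\cG^s$.
\item[(b)] If $g\in\cW^s$ and $\Delta g$ is constant, then $g$ is a polynomial of degree at most $s$.
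\item[(c)] If $g\in\cG^s$ is a polynomial in $u$ with coefficients depending on $z$, its degree in $u$ is at most $s$.
\item[(d)] If $g$ is smooth and bounded, then $\Delta\psi=g$ has a solution $\psi\in\cG^2$.
\end{enumerate}
\end{lemma}

Functions in $\cG^s$ are tempered distributions. We write $\spec g$ for the support of the Fourier transform $\hat g$. Since $\hat g$ has finite order, $\spec g$ lies in a subspace $Y$ if and only if $g$ is a polynomial in the variables of $Y^\perp$. We also use the following fact, for a smooth real vector field $\tau$ and a vector-valued distribution $F$:
\begin{equation}\label{eq:tau}
\tau_iF_j+\tau_jF_i=0\ \text{ for all }i,j\quad\Longrightarrow\quad F=0\ \text{ on }\{\tau\ne0\}.
\end{equation}
Indeed, contraction with $\tau_i\tau_j$ gives $\tau\cdot F=0$ there, and contraction with $\tau_i$ then gives $F=0$.

\section{Classification of the estimation algebras}\label{sec:main}

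\begin{assumption}\label{ass:G}
The matrix $GG^\top$ is constant and positive definite.
\end{assumption}

\begin{assumption}\label{ass:lip}
The functions $f,\rho,h$ are $C^\infty$, and $\rho$, $h$ and $f-\rho h$ are globally Lipschitz.
\end{assumption}

Both assumptions are in force from now on. The function $f-\rho h$ is the drift of the state under the reference measure that makes $y$ a Brownian motion. If $f,\rho,h$ are Lipschitz, it is Lipschitz whenever $\rho$ is constant, or $\rho$ and $h$ are both bounded as in \cite{MYZ}. No bound on higher derivatives is assumed.

After a linear change of coordinates we have $GG^\top=I$. Then $M_0=(I,b,c)$, where
\begin{equation}\label{eq:bc}
b=f-\rho h-\tfrac12\sum_k(\rho_k\cdot\nabla)\rho_k,\qquad c=-\tfrac12|h|^2-\tfrac12\sum_k\rho_k\cdot\nabla h_k .
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:G} and \ref{ass:lip}, $E$ is finite-dimensional if and only if there are an orthogonal decomposition $\R^d=U\oplus Z$, a smooth function $\psi$, operators $Q\in\cQ$ and $N\in\cN$, and a Lie algebra $\fa\subset\cQ(U)+\cE(Z)$ such that
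\begin{equation}\label{eq:normal}
\begin{gathered}
e^{-\psi}M_0e^{\psi}=Q+N,\qquad e^{-\psi}M_ke^{\psi}\in\fa\quad(1\le k\le m),\\
[Q,\fa]\subset\fa,\qquad [N,\fa]=0.
\end{gathered}
\end{equation}
They can be chosen so that the $Z$-component of the drift of $Q+N$ does not depend on $u$.
\end{theorem}

\begin{corollary}\label{cor:main}
Under the same assumptions, suppose that $\dim E<\infty$.
\begin{enumerate}
\item[(i)] The function $\rho$ is affine, every element of $E$ has order at most two, and $\dim E\le(d+1)(2d+1)$. For every $d$, equality holds for a model with $m=d+d^2$.
\item[(ii)] If $\rho$ is bounded, then it is constant, $E$ is solvable and $\dim E\le2d+2$. If in addition $\rho$ has rank $d$, then $f+(I+\rho\rho^\top)\nabla\psi$ and $h+\rho^\top\nabla\psi$ are affine for some $\psi$.
\end{enumerate}
\end{corollary}

\begin{remark}
The model is recovered from its normal form as in the Bene\v{s} construction. Put $Q_k=e^{-\psi}M_ke^\psi$. The identity $\mathcal L1=0$ says that $e^{-\psi}$ is a positive function annihilated by $Q+N+\frac12\sum_kQ_k^2$. The sensor is $h_k=e^{\psi}Q_k(e^{-\psi})$, and $f$ is read off from \eqref{eq:bc}.
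\end{remark}

\section{Order and growth estimates}\label{sec:order}

In this section and the next we assume $\dim E<\infty$. We first show that principal symbols are polynomial. For independent noise this is known; see \cite{Ocone,WY}.

\begin{lemma}\label{lem:poly}
If $A\in E$ has order at most $r$, its coefficients of order $r$ are polynomials.
\end{lemma}

\begin{proof}
Let $P(x,\xi)$ be the symbol of order $r$ of $A$, and let $X=\xi\cdot\nabla_x$. The symbol of order $r+j$ of $(\ad M_0)^jA$ is $X^jP$. Orders are bounded on $E$, so $X^jP=0$ for some $j\ge1$. Differentiating in $\xi_i$ gives $X^j\partial_{\xi_i}P=-jX^{j-1}\partial_{x_i}P$, and hence $X^{j+1}\partial_{\xi_i}P=0$. After $r$ such steps, each coefficient $g$ of $P$ satisfies $(\xi\cdot\nabla)^{j+r}g=0$ for all $\xi$. Thus $g$ is a polynomial.
\end{proof}

Next we fix a gauge. Write $\delta_eg=g(\cdot+e)-g$ for $e\in\R^d$.

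\begin{lemma}\label{lem:gauge}
The function $\rho$ is affine. After a gauge transformation with $\nabla\psi\in\cG^1$, the generators $M_0=(I,b,c)$ and $M_k=(0,\rho_k,h_k)$ satisfy, for every $e$,
\begin{equation}\label{eq:gauge}
\dv b=0,\qquad b\in\cG^1,\qquad c,h_k\in\cG^2,\qquad \delta_eb\in\cG^0,\qquad\delta_ec\in\cG^1 .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:poly}, $\rho$ is a Lipschitz polynomial, hence affine. So the drift $b$ in \eqref{eq:bc} is Lipschitz, and the original coefficients satisfy the growth conditions in \eqref{eq:gauge}. Choose $\psi\in\cG^2$ with $\Delta\psi=-\dv b$. Lemma \ref{lem:growth}(a), applied to the first and second derivatives of this equation, gives $\nabla\psi\in\cG^1$ and $\nabla^2\psi\in\cG^0$. In particular $\delta_e\nabla\psi\in\cG^0$. The transformed coefficients are
\[
b+\nabla\psi,\qquad c+\tfrac12\Delta\psi+\tfrac12|\nabla\psi|^2+b\cdot\nabla\psi,\qquad h_k+\rho_k\cdot\nabla\psi ,
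\]
and they satisfy \eqref{eq:gauge}.
\end{proof}

We work in this gauge until Subsection \ref{sub:normal}, and keep the notation $b,c,h_k$. We write $A^+=[M_0,A]$, with coefficients $(S^+,\beta^+,\gamma^+)$.

\begin{theorem}\label{thm:order}
Every $A\in E$ has the form $(S,\beta,\gamma)$, where $S$ and $\dv\beta$ are constant, $\beta\in\cG^1$ and $\gamma\in\cG^2$. Moreover,
\begin{gather}
\Delta\beta=\Delta_Sb,\qquad \Delta\gamma=\Delta_Sc+\mathrm{const},\label{eq:mult}\\
\beta^+=(b\cdot\nabla)\beta-(\beta\cdot\nabla)b+\nabla\gamma-S\nabla c.\label{eq:plus1}
\end{gather}
\end{theorem}

\begin{proof}
(I) Suppose that $A=(S,\beta,\gamma)\in E$ has constant $S$ and $\beta\in\cW^1$. By \eqref{eq:br2},
\begin{equation}\label{eq:plus2}
S^+_{ij}=\partial_i\beta_j+\partial_j\beta_i-(S\nabla)_ib_j-(S\nabla)_jb_i .
\end{equation}
This function lies in $\cW^0$ and is a polynomial by Lemma \ref{lem:poly}, so it is constant. Apply $\partial_i$, sum over $i$ and use $\dv b=0$. This gives $\Delta\beta+\nabla\dv\beta=\Delta_Sb$. Taking the divergence again gives $\Delta\dv\beta=0$. By Lemma \ref{lem:growth}(b), $\dv\beta$ is constant. Hence $\Delta\beta=\Delta_Sb$, and $\beta\in\cG^1$ by Lemma \ref{lem:growth}(a). Now \eqref{eq:br1} reduces to \eqref{eq:plus1}.

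(II) Suppose in addition that $\gamma\in\cW^2$. For any vector field $\beta\in\cG^1$ with constant divergence,
\begin{equation}\label{eq:divform}
g\in\cG^s\quad\Longrightarrow\quad\beta\cdot\nabla g=\dv(g\beta)-g\dv\beta\in\cW^s .
\end{equation}
Thus \eqref{eq:plus1} gives $\beta^+\in\cW^1$. Step (I) applies to $A^+$ and shows that $\dv\beta^+$ is constant. The field $(b\cdot\nabla)\beta-(\beta\cdot\nabla)b$ is divergence free, because $\dv b$ and $\dv\beta$ are constant. So the divergence of \eqref{eq:plus1} is the second equation in \eqref{eq:mult}. Lemma \ref{lem:growth}(a) gives $\gamma\in\cG^2$.

(III) The elements of $E$ with all the asserted properties form a linear space. By (I) and (II) it contains the generators. Consider the bracket of two of its elements. By \eqref{eq:br2}--\eqref{eq:br0} and \eqref{eq:divform}, its coefficients satisfy $S''\in\cW^0$, $\beta''\in\cW^1$ and $\gamma''\in\cW^2$. By Lemma \ref{lem:poly}, $S''$ is constant. Steps (I) and (II) apply to the bracket, so the space is a subalgebra and equals $E$.
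\end{proof}

\section{Structure of the observation ideal}\label{sec:structure}

\subsection{The nonlinear variables}

Define
\[
Z=\operatorname{span}(\spec b\cup\spec c),\qquad U=Z^\perp ,
\]
and write $S_A$ for the matrix $S$ of $A\in E$. The following separation property is in the spirit of the classical Bertrand-Darboux condition for second-order integrals of motion.

\begin{lemma}\label{lem:Z}
There is an orthogonal decomposition $Z=\bigoplus_jZ_j$ into nonzero subspaces, and there are distinct linear functionals $\lambda_j$ on $E$, such that $S_A\omega=\lambda_j(A)\omega$ for $\omega\in Z_j$. With $Z_b=\operatorname{span}\spec b$,
\begin{equation}\label{eq:spectra}
\spec b\subset\{0\}\cup\bigcup_jZ_j,\qquad \spec c\subset Z_b\cup\bigcup_jZ_j .
\end{equation}
For every $A\in E$, the derivatives $\nabla_u\beta$ and $\nabla_u^2\gamma$ are constant.
\end{lemma}

\begin{proof}
Fix $A=(S,\beta,\gamma)\in E$. For $\omega\neq0$ put $\lambda(\omega)=\omega\cdot S\omega/|\omega|^2$ and $\tau(\omega)=S\omega-\lambda(\omega)\omega$. Away from the origin, \eqref{eq:mult} gives $\hat\beta=\lambda\hat b$ and $\hat\gamma=\lambda\hat c$. Equation \eqref{eq:plus2} becomes $\tau_i\hat b_j+\tau_j\hat b_i=0$. By \eqref{eq:tau}, every nonzero point of $\spec b$ is an eigenvector of $S$.

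The fields $b,\beta,\beta^+$ have spectrum in $Z_b$, so they are polynomials in the variables of $Z_b^\perp$. By \eqref{eq:plus1} the same holds for $\nabla\gamma-S\nabla c$. Therefore $\tau\hat c=0$ outside $Z_b$, and every point of $\spec c\setminus Z_b$ is an eigenvector of $S$.

Hence $Z$ is spanned by common eigenvectors of the symmetric matrices $S_A$. Let the $Z_j$ be its nonzero intersections with their common eigenspaces. This proves the first assertion and \eqref{eq:spectra}.

Both $b$ and $c$ are polynomials in $u$. By \eqref{eq:gauge} and Lemma \ref{lem:growth}(c), $\delta_e\nabla_ub=0$ and $\delta_e\nabla_u^2c=0$ for all $e\in\R^d$. So $\nabla_ub$ and $\nabla_u^2c$ are constant. By \eqref{eq:mult}, $\nabla_u\beta$ and $\nabla_u^2\gamma$ are harmonic. They lie in $\cW^0$, so they are constant too.
\end{proof}

Consequently each $A\in E$ is the sum of an element of $\cQ$ and of the operator $n_A\cdot\nabla+u\cdot q_A+p_A\in\cN$, where
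\[
n_A(z)=\beta(0,z),\qquad q_A(z)=\nabla_u\gamma(0,z),\qquad p_A(z)=\gamma(0,z).
\]
For $A=M_0$ we omit the subscript. Apart from the origin, $\spec b=\spec n$ and $\spec c=\spec q\cup\spec p$. By \eqref{eq:gauge},
\begin{equation}\label{eq:nqp}
n,q\in\cG^1,\qquad p\in\cG^2 .
\end{equation}

\subsection{Rigidity of flat elements}

Call $A\in E$ \emph{flat} if $S_AZ=0$. The operators $M_1,\dots,M_m$ are flat. We show that the flat elements form an ideal.

\begin{lemma}\label{lem:flat}
If $A=(S,\beta,\gamma)$ is flat, then $A\in\cQ$ and $\beta^Z$ does not depend on $u$.
\end{lemma}

\begin{proof}
The operator $\Delta_S$ involves only $u$-derivatives. By Lemma \ref{lem:Z} and \eqref{eq:mult}, $\Delta\beta=0$ and $\Delta\gamma$ is constant. Lemma \ref{lem:growth}(b) gives $A\in\cQ$.

Write $\beta^Z=Tu+Bz+a$, and let $Z'=\{\omega\in Z:T^\top\omega=0\}$. It suffices to show that $n,q,p$ have spectrum in $Z'$. Then $Z'=Z$, that is, $T=0$. Let $e\in U$ be arbitrary.

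Differentiate \eqref{eq:plus1} in the direction $e$. By Lemma \ref{lem:Z}, every resulting term other than $(Te\cdot\nabla)n$ is constant. So this term is constant as well, and $\spec n\subset Z'$.

By \eqref{eq:br0},
\begin{equation}\label{eq:plus0}
\gamma^+=b\cdot\nabla\gamma-\beta\cdot\nabla c+\mathrm{const}.
\end{equation}
Differentiating twice in the direction $e$ shows in the same way that $(Te\cdot\nabla)(e\cdot q)$ is constant. Thus $(e\cdot T^\top\omega)(e\cdot\hat q)=0$ for $\omega\ne0$. Polarization in $e$ and \eqref{eq:tau} give $\spec q\subset Z'$. By \eqref{eq:mult} for $A^+$, also $\spec q_{A^+}\subset Z'$.

Finally, differentiate \eqref{eq:plus0} once in the direction $e$ and set $u=0$. This expresses $(Te\cdot\nabla)p$ as a linear combination, with polynomial coefficients, of $1$ and the components of $n$, $q$, $\nabla q$ and $q_{A^+}$. Hence $(e\cdot T^\top\omega)\hat p=0$ outside $Z'$, and $\spec p\subset Z'$.
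\end{proof}

Let $V(z)=Bz+a$ be an affine vector field on $Z$. A smooth function on $Z$ is \emph{$V$-finite} if it lies in a finite-dimensional space that is invariant under $V\cdot\nabla$. Polynomials are $V$-finite. So are sums, products and partial derivatives of $V$-finite functions.

\begin{lemma}\label{lem:contract}
Let $Z=Z'\oplus Z''$ be an orthogonal decomposition preserved by $B$, with $B+B^\top=2\kappa I$ on $Z'$ and $\kappa\neq0$. If a smooth tempered function $g$ is $V$-finite and $\spec g\subset Z'\cup Z''$, then $\spec g\subset Z''$.
\end{lemma}

\begin{proof}
Replacing $V$ by $-V$, assume $\kappa<0$. First let $F$ be a $V$-finite function of $z'\in Z'$ alone. The flow $\theta_t$ of $V$ on $Z'$ is affine and contracts distances by the factor $e^{\kappa t}$. The functions $F_t=F\circ\theta_{-t}$ stay in a finite-dimensional space and have norm $O(e^{Ct})$ for some $C$. Since $F=F_t\circ\theta_t$, we get $|\nabla^rF|=O(e^{(C+r\kappa)t})$ on compact sets. Letting $t\to\infty$ with $r$ large shows that $F$ is a polynomial.

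Now let $|\alpha|$ be large and put $g_\alpha=\partial_{z'}^\alpha g$. Since $\hat g$ has finite order, $\spec g_\alpha\subset Z'$. Thus $g_\alpha$ is a finite sum $\sum_\nu(z'')^\nu F_\nu(z')$. Suppose that some $F_\nu$ is not a polynomial, and choose such a $\nu$ with $|\nu|$ maximal. Then $\nu!F_\nu$ differs from $\partial_{z''}^\nu g_\alpha$ by a polynomial, so it is $V$-finite. This contradicts the first paragraph. Hence $g_\alpha$ is a polynomial for all large $|\alpha|$, and $g$ is a polynomial in $z'$.
\end{proof}

\begin{lemma}\label{lem:ideal}
If $A$ is flat and $\beta^Z=Bz+a$, then $B$ is skew-symmetric. The flat elements form an ideal of $E$.
\end{lemma}

\begin{proof}
Let $A'\in E$. By \eqref{eq:br2} and Lemma \ref{lem:Z},
\begin{equation}\label{eq:onZ}
S_{[A',A]}=BS_{A'}+S_{A'}B^\top\qquad\text{on }Z,
\end{equation}
and the left side acts as a scalar on each $Z_j$. Let $B_{ij}$ be the blocks of $B$. The choice $A'=M_0$ gives $B_{jj}+B_{jj}^\top=2\kappa_jI$ for some $\kappa_j$, and $B_{ij}=-B_{ji}^\top$ for $i\ne j$. A general $A'$ then gives $(\lambda_j(A')-\lambda_i(A'))B_{ij}=0$. The $\lambda_j$ are distinct, so $B$ preserves each $Z_j$.

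Put $V=\beta^Z$. Let $\mathcal X$ be the finite-dimensional space spanned by the affine functions of $z$ and the components of all $n_{A'}$ and $q_{A'}$. We use \eqref{eq:br1}, the $u$-gradient of \eqref{eq:br0}, and \eqref{eq:br0} itself, all at $u=0$. By Lemmas \ref{lem:Z} and \ref{lem:flat}, the components of
\[
n_{[A,A']}-(V\cdot\nabla)n_{A'}\qquad\text{and}\qquad q_{[A,A']}-(V\cdot\nabla)q_{A'}
\]
lie in $\mathcal X$. Likewise $p_{[A,A']}-V\cdot\nabla p_{A'}$ lies in the span $\mathcal X_1$ of the products of affine functions with elements of $\mathcal X$. So $\mathcal X$ and $\mathcal X_1+\{p_{A'}:A'\in E\}$ are invariant under $V\cdot\nabla$. In particular $n,q,p$ are $V$-finite.

Suppose that $\kappa_j\ne0$, and let $Z''=\bigoplus_{i\ne j}Z_i$. By \eqref{eq:spectra} and Lemma \ref{lem:contract}, $\spec n\subset Z''$, so $Z_b\subset Z''$. Then \eqref{eq:spectra} gives $\spec c\subset Z_j\cup Z''$. Lemma \ref{lem:contract}, applied to $q$ and $p$, gives $\spec c\subset Z''$. This contradicts the definition of $Z$. Hence $B$ is skew-symmetric. It commutes with $S_{A'}$ on $Z$, so \eqref{eq:onZ} shows that $[A',A]$ is flat.
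\end{proof}

\subsection{The normal form}\label{sub:normal}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If \eqref{eq:normal} holds, then $e^{-\psi}Ee^\psi$ lies in the finite-dimensional Lie algebra $\R(Q+N)+\fa$.

Conversely, let $\dim E<\infty$. By Lemmas \ref{lem:flat} and \ref{lem:ideal}, every $A=(S,\beta,\gamma)\in\fn$ lies in $\cQ$, satisfies $SZ=0$, and has $\beta^Z=V=Bz+a$ with $B$ skew-symmetric. Gauge transformations by quadratic polynomials preserve these properties. They also preserve $M_0\in\cQ+\cN$ and \eqref{eq:nqp}. We make two such transformations and then split $M_0$.

Fix a radial $\chi\in C_c^\infty(Z)$ with $\int\chi=1$ and $\int|z|^2\chi=0$, and put $\chi_R=R^{-\dim Z}\chi(\cdot/R)$.

(I) Write $b^Z=n^Z(z)+Ku$, and transform by $\psi=-z\cdot Ku$. Then $b^Z$ depends on $z$ only. Let $A\in\fn$, so that $A^+\in\fn$. The entries of \eqref{eq:plus2} with one index in $U$ and one in $Z$ give $\nabla_z\beta^U=0$. The $Z$-component of \eqref{eq:br1} gives
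\begin{equation}\label{eq:Zcomp}
\nabla_z\gamma=V^+-Bb^Z+(V\cdot\nabla)b^Z,
\end{equation}
where $V^+=(\beta^+)^Z$. The right side does not depend on $u$. Therefore $A$ is the sum of an element of $\cQ(U)$, the field $V\cdot\nabla_z$, and a polynomial in $z$ with constant Hessian $C_A$.

(II) Differentiate \eqref{eq:Zcomp} in $z$, integrate against $\chi_R$, and take symmetric parts. Let $F_R$ be the symmetric part of $\int\chi_R\nabla b^Z$, where $\nabla b^Z$ is the Jacobian matrix. The matrix $\nabla V^+$ is skew-symmetric. Since $\dv V=0$ and $Bz\cdot\nabla\chi_R=0$, \eqref{eq:nqp} gives
\[
\int\chi_R\,(V\cdot\nabla)\nabla b^Z=-\int(a\cdot\nabla\chi_R)\nabla b^Z=O(R^{-1+\varepsilon}).
\]
Hence $C_A=\lim_{R\to\infty}(F_RB-BF_R)$ for every $A\in\fn$. The linear maps $A\mapsto FB-BF$ on $\fn$, with $F$ symmetric, form a finite-dimensional space, which is closed. So one symmetric $F$ satisfies $C_A=FB-BF$ for all $A\in\fn$. The transformation by $\psi=-\frac12z\cdot Fz$ adds $-V\cdot Fz$ to $\gamma$, which cancels $C_A$. Now $\fn\subset\cQ(U)+\cE(Z)$, and $b^Z$ still depends on $z$ only.

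(III) Let $N_0=n\cdot\nabla+u\cdot q+p$, so that $M_0-N_0\in\cQ$. Identify elements of $\cN$ with their coefficient vectors $(n,q,p)$. For $A\in\fn$, \eqref{eq:br2}--\eqref{eq:br0} show that $\ad A$ preserves $\cN$. It acts there as $V\cdot\nabla+\mathsf A$, where $\mathsf A$ is a constant matrix whose column for $p$ is zero. Also $[A,N_0]\in\cQ$, because $[A,M_0]\in\fn\subset\cQ$.

Put $N_R=N_0*\chi_R$. Convolution with $\chi_R$ commutes with $V\cdot\nabla$ and fixes polynomials of degree at most two. Hence $[A,N_R]=[A,N_0]$.

Let $\Pi:\cN\to\cN\cap\cQ$ replace $n,q,p$ by their Taylor polynomials at $0$ of degrees $1,1,2$. Then
\[
[A,N_0]-[A,\Pi N_R]=\Pi[A,N_R-\Pi N_R].
\]
The right side is a fixed linear expression in $\nabla^2n_R(0)$, $\nabla^2q_R(0)$ and $\nabla^3p_R(0)$. By \eqref{eq:nqp} it is $O(R^{-1+\varepsilon})$. The linear maps $A\mapsto[A,P]$ on $\fn$, with $P\in\cN\cap\cQ$, again form a closed space. So some $P\in\cN\cap\cQ$ satisfies $[A,N_0-P]=0$ for all $A\in\fn$. Take $N=N_0-P$, $Q=M_0-N$ and $\fa=\fn$.
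\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) The first two assertions are in Lemma \ref{lem:gauge} and Theorem \ref{thm:order}. If $Z=0$, then $E$ embeds in $\cQ$. If $r=\dim Z\ge1$, then $\dim E\le1+\dim\cQ(U)+r(r+3)/2$. This is less than $\dim\cQ=\dim\cQ(U)+r(4d-2r+3)$. The case of equality is given in Subsection \ref{sub:jacobi}.

(ii) A bounded affine function is constant. The gauge constructed above has $\nabla\psi\in\cG^1$. So, with the original sensor $h_k$, the polynomial $h_k+\rho_k\cdot\nabla\psi$ lies in $\cG^1$ and is affine. The operators of degree at most one in $(x,\nabla)$ form a nilpotent ideal $\mathfrak h$ of $\cQ$ of dimension $2d+1$. The algebra $\fa\cap\mathfrak h$ contains the transformed $M_1,\dots,M_m$ and is normalized by $Q+N$. This gives solvability and the bound.

If $\rho$ has rank $d$, then $[N,\fa]=0$ forces $n$ to be constant. So $f-\rho h+\nabla\psi$ is affine. Together with the affinity of $h+\rho^\top\nabla\psi$, this proves the last assertion.
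\end{proof}

\section{Reduction of the DMZ equation}\label{sec:reduction}

We now turn the normal form into a filter. Let $y$ and $v$ be independent Brownian motions, and let $\sigma_0$ be any probability measure. We define $\sigma_T$ by the Kallianpur-Striebel formula
\begin{equation}\label{eq:KS}
\sigma_T(\varphi)=\mathbb E\Big[\varphi(\xi_T)\exp\Big(\int_0^Tc(\xi_t)dt+\int_0^Th(\xi_t)\circ dy_t\Big)\,\Big|\,y\Big].
\end{equation}
Here $d\xi=b(\xi)dt+dv+\rho(\xi)\circ dy$, with $b,c$ as in \eqref{eq:bc}, and $\xi_0\sim\sigma_0$ is independent of $(y,v)$. This is the unnormalized conditional law whenever \eqref{eq:model} does not explode. The exponential is a supermartingale, so $\sigma_T(1)<\infty$ almost surely.

Suppose that $\dim E<\infty$. By the last assertion of Theorem \ref{thm:main}, we can write $Q+N=Q_U+H$ with $Q_U\in\cQ(U)$ and $H$ \emph{triangular}. By this we mean that $H$ is the sum of an operator in $z$ alone with principal part $\frac12\Delta_z$, and an operator of degree at most one in $(u,\nabla_u)$ with coefficients depending on $z$. The operators
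\[
H^\circ(t)=e^{t\ad Q_U}H
\]
are triangular and do not involve $y$.

For a family $\mathcal A(t)=(S_t,\beta_t,\gamma_t)$ with $S_t\ge0$, smooth in $x$ and continuous in $t$, define the Feynman-Kac propagator on functions $\varphi\geq0$ by
\[
P[\mathcal A]\varphi(x)=\mathbb E_x\Big[\varphi(X_T)\exp\int_0^T\gamma_t(X_t)dt\Big]\in[0,\infty].
\]
Here $dX=\beta_t(X)dt+S_t^{1/2}dv$, and paths that explode contribute zero.

\begin{theorem}\label{thm:reduction}
Under Assumptions \ref{ass:G} and \ref{ass:lip}, let $\dim E<\infty$. Let
\[
\nu_T(\varphi)=\sigma_0\big(e^\psi P[H^\circ]\varphi\big)
\]
be the Feynman-Kac solution of the deterministic equation $\partial_t\nu=H^\circ(t)^*\nu$, $\nu_0=e^\psi\sigma_0$. There is an SDE driven by $y$ on a Lie group of dimension at most $2\dim E$, independent of $\sigma_0$, whose solution $\zeta$ has the following property. For each $T>0$, almost surely,
\begin{equation}\label{eq:filter}
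\sigma_T(\varphi)=C_T\int\!\!\int_U e^{l(z)+k(u,u')}\,(e^{-\psi}\varphi)(u',\theta z)\,du'\,\nu_T(du,dz)\qquad\text{for all }\varphi\ge0.
\end{equation}
The factor $C_T>0$ does not depend on $\varphi$. The linear function $l$, the quadratic polynomial $k$ and the Euclidean motion $\theta$ of $Z$ are determined by $(T,\zeta_T)$.
\end{theorem}

\begin{proof}
We use the following standard identity. Let $\Gamma_t\varphi=e^{\eta_t}\varphi\circ\theta_t$, where $\theta_t$ is invertible and affine, $\eta_t$ is smooth, and both are $C^1$ in $t$. Then
\begin{equation}\label{eq:cov}
P[\Gamma\mathcal A\Gamma^{-1}-\dot\Gamma\Gamma^{-1}]=\Gamma_0P[\mathcal A]\Gamma_T^{-1}.
\end{equation}
For $\eta=0$ this is a change of variables. For $\theta=\mathrm{id}$ it follows from It\^o's formula for $\eta_t(X_t)$ and Girsanov's theorem up to the exit from a ball. One then enlarges the ball and uses monotone convergence.

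(I) \emph{Removal of $dy$.} Let $\Gamma_t$ solve $d\Gamma=\sum_k\Gamma M_k\circ dy^k$, $\Gamma_0=\mathrm{id}$. Explicitly, $\theta_t$ is the affine stochastic flow of $\rho$, and $d\eta_t(x)=h(\theta_tx)\circ dy$. We apply the usual decomposition by stochastic flows \cite{Kunita}. By the It\^o-Wentzell formula, $X_t=\theta_t^{-1}\xi_t$ satisfies
\[
dX=(\nabla\theta_t)^{-1}\big(b(\theta_tX)dt+dv\big),\qquad\int_0^Th(\xi_t)\circ dy_t=\eta_T(X_T)-\int_0^T\nabla\eta_t(X_t)\circ dX_t .
\]
No integral against $y$ remains in \eqref{eq:KS}. Girsanov's theorem in $v$, with $y$ fixed, gives
\[
\sigma_T(\varphi)=\sigma_0\big(P[\Gamma M_0\Gamma^{-1}]\Gamma_T\varphi\big).
\]
From now on all operators are taken in the gauge \eqref{eq:normal}. Put $M(t)=\Gamma_tM_0\Gamma_t^{-1}\in M_0+\fn$. By \eqref{eq:cov},
\begin{equation}\label{eq:robust}
\sigma_T(\varphi)=\sigma_0\big(e^\psi P[M]\,\Gamma_T(e^{-\psi}\varphi)\big).
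\end{equation}

(II) \emph{The statistics.} In the simply connected Lie group of $E$, let $\mathbf N$ be the connected subgroup with Lie algebra $\fn$. It is normal, hence simply connected. The equation for $\Gamma_t$ can be read in $\mathbf N$. Solve $\tilde g^{-1}\dot{\tilde g}=M(t)$ with $\tilde g_0=1$, and put $g_t=e^{-tM_0}\tilde g_t\in\mathbf N$. Then
\begin{equation}\label{eq:g}
A(t):=g_t^{-1}\dot g_t=\Ad(\Gamma_t)M_0-\Ad(g_t^{-1})M_0\in\fn .
\end{equation}
So $\zeta=(\Gamma,g)$ solves an SDE on $\mathbf N\times\mathbf N$.

Write $A=A_U+A_Z$ with $A_U\in\cQ(U)$ and $A_Z\in\cE(Z)$, assigning the constant term to $A_U$. The commuting representations $A\mapsto\ad A_U$ and $A\mapsto\ad A_Z$ of $\fn$ integrate to $\mathbf N$. Thus $\Ad(g_t)$ is the product of two maps determined by $g_t$. One is an affine substitution $\alpha_t$ in $(u,\nabla_u)$. The other is conjugation by the operator $g_t^Z$ that solves $(g^Z)^{-1}\dot g^Z=A_Z$, $g^Z_0=\mathrm{id}$. The operator $g_t^Z$ is a Euclidean motion of $Z$ combined with multiplication by the exponential of an affine function.

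By \eqref{eq:g}, $M(t)=\tilde Q(t)+\tilde H(t)$, where
\[
\tilde Q=\alpha^{-1}Q_U+A_U\in\cQ(U),\qquad\tilde H=\Ad(g^{-1})H+A_Z .
\]
Here $\tilde H$ is triangular, and $\tilde Q$ is elliptic on $U$ because $M(t)$ is elliptic. The substitutions $a_t=e^{t\ad Q_U}\alpha_t$ satisfy $\dot a=a\circ\ad\tilde Q$.

(III) \emph{Factorization.} Let $\ell_t$ be a continuous family of operators of degree at most one in $(u,\nabla_u)$. Solve $\dot W=-(a_t\ell_t)W$, $W_T=1$, in the group of translations of $U$ with exponential-affine weights. Then $W_0=P[a\ell]$. The path $Y_t=a_t^{-1}(W_t)$ in this group satisfies $\dot Y=-[\tilde Q,Y]-\ell Y$, that is, $Y\tilde QY^{-1}-\dot YY^{-1}=\tilde Q+\ell$. By \eqref{eq:cov},
\begin{equation}\label{eq:force}
P[\tilde Q+\ell]=P[a\ell]\,P[\tilde Q].
\end{equation}
In the diffusion of $\tilde Q+\tilde H$, the component $z$ is autonomous and is independent of the noise driving $u$. Conditioning on its path and using \eqref{eq:force}, we get $P[M]=P[a\tilde H]P[\tilde Q]$. Moreover,
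\[
a\tilde H=(g^Z)^{-1}H^\circ g^Z+(g^Z)^{-1}\dot g^Z .
\]
So \eqref{eq:cov} gives $P[a\tilde H]=P[H^\circ]g^Z_T$, and \eqref{eq:robust} becomes
\begin{equation}\label{eq:factor}
\sigma_T(\varphi)=\nu_T\big(g_T^ZP[\tilde Q]\,\Gamma_T(e^{-\psi}\varphi)\big).
\end{equation}

(IV) \emph{The Gaussian kernel.} The kernel of $P[\tilde Q]$ is a Gaussian transition density times an exponential moment of a quadratic functional of a Gaussian bridge. The endpoints affect only the linear and constant terms of this functional. So the kernel is either identically infinite or of the form $e^{k_0(u,u')}$ with $k_0$ quadratic. The first case is excluded by \eqref{eq:factor}, since $\nu_T\ne0$ and $\sigma_T(1)<\infty$.

Apply \eqref{eq:cov} with $Y_t=a_t^{-1}(W)$ for a constant $W$, and differentiate in $W$. This gives the kernel identity $\ell P[\tilde Q]=P[\tilde Q]a_T^{-1}(\ell)$ for every $\ell$ of degree at most one. These are $2\dim U$ independent affine relations on the graph of $\nabla k_0$, which has dimension $2\dim U$. Hence $a_T$ determines $k_0$ up to a constant.

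Finally, $\Gamma_T$ is the product of an operator of the same type as $g_T^Z$ and an affine substitution in $u$ with an exponential-quadratic weight. Both $\Gamma_T$ and $g^Z_T$ are determined by $\zeta_T$ up to positive factors. Thus \eqref{eq:factor} has the form \eqref{eq:filter}.
\end{proof}

\section{Examples}\label{sec:examples}

We take $G=I$ and specify each model by $b$ and the pairs $(\rho_k,h_k)$. The drift $f$ is then given by \eqref{eq:bc}. The standard basis vectors are denoted by $e_i$.

\subsection{Non-solvable algebras}\label{sub:jacobi}

Let $b=0$, and take the $d+d^2$ pairs $(0,x_i)$ and $(x_ie_j,0)$. This model is of conditionally Gaussian type and satisfies our assumptions. We have $M_0=\frac12(\Delta-|x|^2)$ and $[M_0,x\cdot\nabla]=\Delta+|x|^2$, so $E$ contains $\Delta$ and $|x|^2$. Brackets with $x_i\partial_j$ and $x_i$ give all other monomials of degree at most two. Hence $E=\cQ$, and the bound in Corollary \ref{cor:main}(i) is attained. Since $|x|^2\in E$, Mitter's conjecture that all functions in a finite-dimensional estimation algebra are affine does not extend to correlated noise.

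Next let $b=0$, $h=0$ and $\rho_k=B_kx$, where the $B_k$ generate a matrix Lie algebra $\mathfrak g$. Then $E$ is the semidirect product of $\mathfrak g$ with an abelian ideal of operators $\Delta_S$. So every real semisimple Lie algebra occurs as a Levi factor.

\subsection{Nonlinear examples}

Let $x=(u_1,u_2,z)$, $b=(\cos z,\sin z,0)$ and $h=0$. Take $\rho_1=e_1$, $\rho_2=e_2$ and $\rho_3=(-u_2,u_1,1)$. The operators $M_1,M_2,M_3$ span the Lie algebra of planar motions and commute with $M_0$, so $\dim E=4$. The matrix $\rho$ is invertible everywhere, but $b$ has nonconstant curl, which no gauge transformation can change. Thus $N$ cannot be omitted from \eqref{eq:normal}, even at full rank. For independent noise, maximal rank forces a constant curl \cite{Yau}.

For an example with a sensor, let $b=(0,F(z),0)$ with any smooth Lipschitz $F$. Take the pairs $(0,u_1)$, $(u_1e_1,0)$ and $(u_1e_2,0)$. Then \eqref{eq:normal} holds with $\psi=0$, $N=F(z)\partial_{u_2}$, and $\fa$ the polynomials of degree at most two in $u_1,\partial_{u_1},\partial_{u_2}$.

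\subsection{The Lipschitz condition}

Let $d=3$, $b=0$, $h=0$, $J=x_2\partial_3-x_3\partial_2$ and $M_1=x_1J$. Then $E$ is spanned by $\Delta$, $x_1J$, $\partial_1J$ and $J^2$, although $\rho$ is not affine. So Theorem \ref{thm:main} fails without the Lipschitz condition on $\rho$.

\section{Conclusions}

We have classified the finite-dimensional estimation algebras of filtering problems with correlated noise under Assumptions \ref{ass:G} and \ref{ass:lip}. After a gauge transformation, the observation ideal acts by quadratic operators on one group of variables and by rigid motions with exponential weights on the other. The remaining nonlinearity commutes with this ideal. In all these cases one deterministic equation can be solved offline, and the observations enter through finitely many statistics.

The classification does not cover a state-dependent $GG^\top$ or coefficients of superlinear growth, such as the polynomial sensors in the experiments of \cite{MYZ}. It also does not exclude finite-dimensional filters for special priors when $E$ is infinite-dimensional.

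\appendix

\section{Proof of Lemma \ref{lem:growth}}\label{app:growth}

(a) The constant lies in $\cW^{s-2}$, so it vanishes if $s<2$. If $s=2$, we remove it by subtracting a multiple of $|x|^2$ from $g$. Fix $\varepsilon>0$ and $1<r<\infty$. For $R\ge1$ put $g^R=R^{-s-\varepsilon}g(R\,\cdot)$, and define $g^R_{ij}$ in the same way. By the Calder\'on-Zygmund inequality, the functions
\[
F^R=\sum\partial_i\partial_j\Delta^{-1}(\mathbf 1_{B_3}g^R_{ij})
\]
are bounded in $L^r$. The functions $g^R-F^R$ are harmonic in $B_3$, and their integrals against each test function are bounded in $R$. By the uniform boundedness principle, the bound is uniform over the translates, by points of $B_1$, of a radial mollifier supported in $B_1$. The mean value property then bounds $g^R-F^R$ uniformly on $B_1$. Hence $g^R$ is bounded in $L^r(B_1)$, which proves $g\in\cG^s$.

(b) As in (a), we may assume that $g$ is harmonic. Then $g\in\cG^s$ by (a). The mean value property gives $g=O(|x|^{s+\varepsilon})$, and Liouville's theorem applies.

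(c) Suppose that $g$ has degree $j$ in $u$. A top coefficient is bounded away from zero on some ball in $Z$. So the $L^r$ average of $g$ over $B_R$ is at least a positive constant times $R^{j-d/r}$ for large $R$. Since $r$ and $\varepsilon$ are arbitrary, $j\le s$.

(d) Let $\Phi$ be the fundamental solution of $\Delta$. Let $\Phi_2(x,x')$ be the Taylor polynomial of degree two of $x\mapsto\Phi(x-x')$ at $x=0$, which is harmonic in $x$. Put
\[
\psi(x)=\int\big(\Phi(x-x')-\mathbf 1_{\{|x'|>1\}}\Phi_2(x,x')\big)g(x')\,dx'.
\]
For $|x|\ge2$ and $|x'|>2|x|$, the kernel is $O(|x|^3|x'|^{-d-1})$ and contributes $O(|x|^2)$. The region $|x'|\le2|x|$ contributes $O(|x|^2\log|x|)$. Thus $\Delta\psi=g$, and $\psi$ is smooth and lies in $\cG^2$. \hfill$\square$

\end{document}
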